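# The Covering Path Problem Beyond the Square Grid: A Sharp Euclidean Trade-off and the Limits of Up-and-Down Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covering path visits stops chosen so that every point of a rectangle is within a given distance of a stop. It pays for both its length and its stop count. For the $\ell_1$ norm and freely placed stops, Zeng, Chopra and Smilowitz matched an area-counting lower bound with up-and-down paths, whose stops form a lattice. This paper asks how far that result extends to other norms, again for free stops in large rectangles. For the Euclidean norm, we prove a stronger trade-off constraint that gives the whole Pareto frontier asymptotically, and up-and-down paths attain it. For the norm of a triangular street grid, we construct a path and a linear cost for which every up-and-down path is asymptotically more expensive by a factor of at least $41/40$. Up-and-down paths also fail to be optimal for some norms arbitrarily close to $\ell_1$ and to $\ell_2$. For every norm and linear cost, the best one is asymptotically within a factor $2\pi/\sqrt{27}<1.21$ of optimal. Finally, the area-counting bound is asymptotically exact for all linear costs if and only if the unit ball is a parallelogram.

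**Keywords:** covering path problem; location routing; circle covering; normed plane

## 1. Introduction

A school bus spends time both driving and stopping, and every student must live within walking distance of a stop. Closely spaced stops let the bus serve a wide corridor and drive less, while widely spaced stops do the opposite. The best compromise depends on how distance is measured. A square street grid gives the $\ell_1$ norm, a straight-line walking rule gives the Euclidean norm, and a triangular street grid gives a hexagonal norm. The Euclidean version also describes a robot that must halt to scan its surroundings [8].

Throughout, $D=[0,n]\times[0,m]$ with $m\ge n\ge1$, and $N=mn$. We scale the coverage radius to 1 and write $|X|$ for the area of $X$.

**Definition 1 (Covering path).** Fix a norm $\|\cdot\|$ on $\mathbb R^2$ with unit ball $K$. A covering path is a sequence of stops $F_1,\dots,F_T\in D$ with $D\subseteq\bigcup_i(F_i+K)$. Its stop count is $T$ and its length is $L=\sum_{i<T}\|F_{i+1}-F_i\|$. Given weights $\alpha,\beta>0$, its cost is $\alpha L+\beta T$.

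We consider three settings.

**E-CPP (Euclidean).** The norm is $\|\cdot\|_2$.

**H-CPP (Hexagonal).** The norm is $\max\{|x|,|y|,|x+y|\}$. This is distance in a triangular street grid, in coordinates along two of its street directions.

**G-CPP (General).** The norm is arbitrary.

With the $\ell_1$ norm, Definition 1 is the relaxed continuous problem (RC-CPPG) of Zeng, Chopra and Smilowitz [12], on which their other results are built. Their solution has two parts. A *trade-off constraint* bounds the area that a stop covers and its predecessor does not. *Up-and-down paths*, which follow parallel lines of equally spaced stops, then meet this bound. Both parts make sense in every norm, and we test each of them.

1. In the E-CPP, a stronger trade-off constraint holds and up-and-down paths meet it asymptotically (Theorems 1 and 2).
2. In the H-CPP with $\alpha=\beta$, a pattern with four stops per period beats all up-and-down paths by a factor of $41/40$ (Theorem 3). For suitable weights, patterns of the same kind win for norms arbitrarily close to $\ell_1$ and $\ell_2$ (Theorem 6).
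3. In the G-CPP, the best up-and-down path is asymptotically within $2\pi/\sqrt{27}$ of optimal (Theorem 4). The lower bound of [12] is asymptotically exact for all weights only when the norm is a linear image of $\ell_1$ (Theorem 5).

Section 2 discusses earlier work, and Section 3 sets up the quantities to be compared. Sections 4, 5 and 6 analyze the three settings, and Section 7 concludes. Two proofs from Section 6 are in the Appendix.

## 2. Literature Review

The problem draws on work in routing and in the geometry of coverings.

### 2.1 Covering paths and location with travel cost

The $\ell_1$ analysis of [12] is extended to non-rectangular regions in [13]. Fan [6] obtains the same constant as the dense limit of a model with random demand, and remarks on row constructions for other norms. Fekete, Mitchell and Schmidt [8] minimize tour length plus scan cost in polygons. They prove NP-hardness and give approximation algorithms for square and circular ranges, as well as approximation schemes for grid polygons.

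Carlsson and Jia [4] charge for the distance from customers to facilities instead of imposing a coverage radius. Chen and Xie [5] prove that hexagonal layouts are asymptotically optimal in a Euclidean model of that type.

### 2.2 Coverings of the plane

When travel is free, the problem is classical. Kershner [9] showed that the thinnest covering by equal disks has density $2\pi/\sqrt{27}$. For translates of any centrally symmetric convex body, some lattice covering is thinnest, by results of Fejes Tóth [7] and Bambah and Rogers [2]. Bounding a covering by triangulating its centers is also classical; see [3].

The result closest to Theorem 1 is due to Bai, Kumar, Xuan, Yun and Lai [1]. They show that staggered rows asymptotically minimize the number of disks in a covering whose centers are connected by links that are *each* at most a given length. Those rows are the Euclidean up-and-down paths used below, so the construction is not new. A budget on *total* length allows short and long links to be mixed and calls for a stronger lower bound. Lemma 3 provides one, and it contains the case of bounded links.

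Our main contributions are this lower bound and the examples showing that the lattice optimality of [2, 7] can fail once travel is charged.

## 3. Characterizing the Problem Settings

This section defines three costs per unit area: the optimum, the area-counting bound, and the cost of the best up-and-down path. Constants in $O(\cdot)$ may depend on the norm, the weights and the pattern, but not on $m$ or $n$.

### 3.1 The optimal rate and the area-counting bound

Let $\mathrm{OPT}$ be the least cost of a covering path. The *optimal rate* is
$$\sigma^*=\liminf_{m\ge n\to\infty}\mathrm{OPT}/N .$$
Let $f(v)=|(K+v)\setminus K|$. The argument of [12] gives $N\le|K|+\sum_{i<T}f(F_{i+1}-F_i)$ in any norm. Hence
$$\sigma^*\ \ge\ \sigma^{LB}:=\inf_{v\ne0}\frac{\alpha\|v\|+\beta}{f(v)} .$$

### 3.2 Periodic patterns

**Definition 2 (Pattern).** A pattern consists of a lattice $\Gamma$ with basis $p,q$ and points $x_0,\dots,x_h$ with $x_h=x_0+p$. It is *feasible* if the stops $\{x_0,\dots,x_{h-1}\}+\Gamma$ cover the plane. Its *rate* is
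$$\frac{\alpha\sum_{i<h}\|x_{i+1}-x_i\|+\beta h}{\det\Gamma}.$$
A pattern with $h=1$ is an *up-and-down pattern*. The infimum of the rates of feasible up-and-down patterns is $\sigma^{UD}$.

This includes the up-and-down paths of [12] and allows any direction, spacing and stagger. Mixing several such patterns on subrectangles averages their rates, so it cannot beat $\sigma^{UD}$.

**Proposition 1.** *A feasible pattern of rate $\sigma$ gives a covering path of cost at most $\sigma N+O(m)$.*

*Proof of Proposition 1.* Enlarge $D$ by a constant margin to a rectangle $D^+$, so that the stops $x_i+\gamma$ with $i<h$ and $\gamma\in\Gamma\cap D^+$ cover $D$. There are $N/\det\Gamma+O(m)$ such $\gamma$.

The points $\gamma$ on one line parallel to $p$ are consecutive, so their copies of $x_0\to\dots\to x_h$ join into one traversal. There are $O(m)$ traversals, and each ends within $O(1)$ of the points where its line meets $\partial D^+$. Joining them alternately at their two ends, along disjoint arcs of $\partial D^+$, adds length $O(m)$.

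Only $O(m)$ stops lie outside $D$. Replace each such stop $x$ by a maximal subset of $(x+K)\cap D$ with pairwise distances greater than 1. This subset covers $(x+K)\cap D$. It has at most 9 points, because the balls of radius $1/2$ around them are disjoint and lie in $x+\frac32K$. Each replacement therefore costs $O(1)$. ∎

Thus $\sigma^{LB}\le\sigma^*\le\sigma^{UD}$. For the $\ell_1$ norm, all three are equal [12, Section 4].

### 3.3 The best up-and-down pattern

Both statements below adapt the classical relation between lattice coverings and inscribed triangles.

**Lemma 1.** *If a triangle lies in a translate of $K$, each of its points is within distance 1 of a vertex.*

*Proof of Lemma 1.* Translate the triangle into $K$. Each of its points $x$ lies on a segment from the origin to some side $PQ$. After renaming, $x=aP+bQ$ with $1\ge a\ge b\ge0$. Then $\|x-P\|\le1-a+b\le1$. ∎

**Proposition 2.** *With the minimum taken over nondegenerate triangles,*
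$$\sigma^{UD}=\min_{P,Q,R\in K}\frac{\alpha\|Q-R\|+\beta}{2|PQR|}.$$

*Proof of Proposition 2.* The lattice with basis $Q-R,\ P-R$ has determinant $2|PQR|$. It triangulates the plane by translates of $\pm PQR$, so it is feasible by Lemma 1. This proves "$\le$".

Conversely, let $\Gamma$ be a feasible lattice and $v$ a shortest nonzero vector in it. Then $\|v\|\le2$, since otherwise the translates of $K$ would be disjoint. Apply an area-preserving linear map so that $v=(1,0)$. Now $\Gamma$ lies on horizontal lines spaced $\det\Gamma$ apart. Let $y_1$ be the greatest height in $K$. Let $y_0\ge0$ be the greatest height at which $K$ contains a translate of the segment $[0,v]$.

Suppose $\det\Gamma>y_0+y_1$, and take a horizontal line at a height strictly between $y_0$ and $\det\Gamma-y_1$. Only the stops at height 0 can reach this line. They cover intervals shorter than their spacing, so the line is not covered.

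Hence $\det\Gamma\le y_0+y_1$. This is twice the area of a triangle in $K$ with base $v$ at height $y_0$ and apex at height $-y_1$, which proves "$\ge$". ∎

Because the proof uses a shortest vector, visiting the points of a lattice in a different order cannot beat $\sigma^{UD}$ either.

## 4. Analysis of the E-CPP

A row of disks has a scalloped boundary, so neighboring rows must overlap. The area-counting bound does not see this loss. We derive a constraint that does, match it with up-and-down paths, and then solve the optimization problem.

### 4.1 Trade-off constraint for the E-CPP

Put $s(d)=\sqrt{1-d^2/4}$ and $g_{\max}=3\sqrt3/2$, and define
$$g(d)=\begin{cases}d\,\bigl(1+s(d)\bigr)&\text{if }0\le d\le\sqrt3,\\ g_{\max}&\text{if }d\ge\sqrt3.\end{cases}$$
For $d\le\sqrt3$, this is twice the area of the largest triangle with base $d$ inscribed in the unit circle.

On $[0,\sqrt3]$ we have $g'=1+2s-1/s$, which decreases from 2 to 0. So $g$ is nondecreasing, concave and subadditive on $[0,\infty)$. Moreover, $g'$ is concave on $[0,\sqrt3]$, since it is an increasing concave function of the concave function $s$.

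**Theorem 1 (Trade-off constraint for the E-CPP).** *Every covering path with $T>1$ satisfies*
$$(T-1)\,g\Bigl(\frac{L}{T-1}\Bigr)\ \ge\ N-\frac{3\sqrt3}{2}.\tag{1}$$

The proof triangulates the stops. A large triangle need not have a side on the path, so its area cannot be charged directly to a step. The next lemma lets a triangle charge two of its sides and pass a credit through the third.

**Lemma 2.** *If a triangle has area $A$, circumradius at most 1, and side lengths $a,b,c$ in any order, then*
$$2A\le g(a)+g(b)-g(c).\tag{2}$$

*Proof of Lemma 2.* The right side is smallest when $c$ is the longest side, so assume $a\le b\le c$.

*Case 1: $c\le\sqrt3$.* Put $\rho=(b+c)/2$ and write $c-b=a\cos\phi$ with $\phi\in[0,\pi/2]$. Heron's formula and the concavity of $g'$ give
$$2A=a\sin\phi\,\sqrt{\rho^2-a^2/4},\qquad g(c)-g(b)\le a\cos\phi\;g'(\rho).$$
By the Cauchy–Schwarz inequality,
$$2A+g(c)-g(b)\le a\sqrt{g'(\rho)^2+\rho^2-a^2/4}.\tag{3}$$
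Let $s=s(\rho)\in[1/2,1]$. Since $\rho^2=4-4s^2$ and $1-s\le2s^2$,
$$g'(\rho)^2+\rho^2=4s+\frac{(1-s)^2}{s^2}\le2+2s\le2+2s(a).$$
Finally, $2+2s(a)-a^2/4=(1+s(a))^2$. So the right side of (3) is at most $g(a)$.

*Case 2: $c\ge\sqrt3$ and the circumradius equals 1.* Let $\theta_1\le\theta_2\le\theta_3$ be the angles. The sides are $2\sin\theta_i$, and $\theta_1\le\pi/3\le\theta_3\le2\pi/3$.

If $\theta_2\ge\pi/3$, then $g(b)=g(c)$. The height over the side $a$ is at most $1+s(a)$, so $2A\le g(a)$ and (2) holds.

If $\theta_2<\pi/3$, use the identities $2A=\sum_i\sin2\theta_i$ and $g(2\sin\theta)=2\sin\theta+\sin2\theta$ for $\theta\le\pi/3$. They give
$$g(a)+g(b)-g(c)-2A=2\sin\theta_1+2\sin\theta_2-\sin2\theta_3-g_{\max}.$$
Keep $\theta_3$ fixed, raise $\theta_2$ to $\pi/3$, and lower $\theta_1$ to $\theta=2\pi/3-\theta_3\ge0$. By concavity of the sine, the expression does not increase. Its new value is $2\sin\theta\,\bigl(1-\cos(\pi/3-\theta)\bigr)\ge0$.

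*Case 3: $c>\sqrt3$ and the circumradius is $r_0<1$.* Scale the triangle by $t\in[\sqrt3/c,\,1/r_0]$. On this interval, the right side of (2) minus the left side is
$$g(ta)+g(tb)-g_{\max}-2At^2 .$$
This is concave in $t$, and it is nonnegative at both endpoints by Cases 1 and 2. Hence it is nonnegative at $t=1$. ∎

**Lemma 3.** *Suppose the unit disks centered at a finite set $S$ cover a region $\Omega$. Let $\Omega^-$ be the set of points at distance more than 1 from the complement of $\Omega$. For every connected graph $G$ with vertex set $S$,*
$$|\Omega^-|\le\sum_{e\in G}g(\|e\|_2).$$

*Proof of Lemma 3.* No point $x\in\Omega^-$ lies in a closed disk of radius greater than 1 whose interior misses $S$. Otherwise, shrink that disk toward $x$ until its radius is just above 1. Its center is then an uncovered point of $\Omega$.

In particular, $\Omega^-$ lies in the convex hull of $S$, and we may assume that $S$ is not collinear. Take a Delaunay triangulation of $S$. Its circumscribed disks have no point of $S$ in their interiors. So $\Omega^-$ lies in the union of the triangles of circumradius at most 1.

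The triangulation contains a Euclidean minimum spanning tree $G_0$ of $S$ [10]. The greedy algorithm depends only on the order of the edge lengths, and $g$ is nondecreasing. Therefore
$$\sum_{e\in G_0}g(\|e\|_2)\le\sum_{e\in G}g(\|e\|_2).\tag{4}$$

By planar duality, the triangulation edges outside $G_0$ form a spanning tree of the dual graph. Root it at the outer face. For each triangle, let $c$ be the length of the side leading to its parent, and let $a,b$ be the other two lengths. The quantity $g(a)+g(b)-g(c)$ is always nonnegative, by monotonicity and subadditivity. By Lemma 2, it is at least twice the area when the circumradius is at most 1. Hence
$$2|\Omega^-|\le\sum_{\text{triangles}}\bigl(g(a)+g(b)-g(c)\bigr).$$
In this sum, an edge outside $G_0$ appears exactly once with a minus sign and at most once with a plus sign. An edge of $G_0$ appears at most twice. The sum is thus at most $2\sum_{e\in G_0}g(\|e\|_2)$, and (4) completes the proof. ∎

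*Proof of Theorem 1.* Let $d_1,\dots,d_{T-1}$ be the step lengths. For large $M$, tile an $Mn\times Mm$ rectangle with $M^2$ translates of $D$, each carrying a copy of the path. Fewer than $M^2$ extra edges connect the copies, and $g\le g_{\max}$ on each of them. Lemma 3 gives
$$(Mn-2)(Mm-2)\le M^2\Bigl(\sum_i g(d_i)+g_{\max}\Bigr).$$
Divide by $M^2$ and let $M\to\infty$ to get $N-g_{\max}\le\sum_i g(d_i)$. Concavity of $g$ yields (1). ∎

The same proof applies when the stops are connected by any spanning tree of length $L$.

### 4.2 Near-optimal paths

**Definition 3 (Euclidean type-$d$ path).** For $d\in(0,\sqrt3]$, let $r=1+s(d)$ and take the lattice generated by $(0,d)$ and $(r,d/2)$. In each column $x=ir$ with $0\le i\le\lceil n/r\rceil$, keep the lattice points with $-d<y<m+d$. Move each of them to its nearest point of $D$. Traverse the columns alternately upward and downward.

**Proposition 3.** *The type-$d$ path is a covering path. Its length is at most $N/r+3m$, and its stop count is at most $(n/r+2)(m/d+3)$.*

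*Proof of Proposition 3.* The strip between adjacent columns is tiled by lattice triangles of circumradius 1. By Lemma 1, each point of $D$ is covered by a lattice point in one of the chosen columns. The nearest lattice point in that column has been kept. Projection onto $D$ does not increase distances to points of $D$, so coverage is preserved.

There are at most $n/r+2$ columns, each of length $m$ and with at most $m/d+3$ stops. The connections between columns have total length $n\le m$. ∎

**Theorem 2 (Tightness for the E-CPP).** *Let $\varepsilon\in(0,1)$ and $m\ge n\ge16/\varepsilon$. For every covering path with length $L$ and stop count $T$, some type-$d$ path has length $L'\le(1+\varepsilon)L$ and stop count $T'\le(1+\varepsilon)T$.*

*Proof of Theorem 2.* One disk cannot cover $D$, so $T>1$ and $L>0$. Put $d=\min\{L/(T-1),\sqrt3\}$ and $N^*=N-g_{\max}$. Since $g(d)=dr$, Theorem 1 gives
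$$T-1\ge\frac{N^*}{dr},\qquad L\ge d(T-1)\ge\frac{N^*}{r}.$$
By Proposition 3 and $r,d\le2$, both $L'/L$ and $T'/T$ are at most
$$\frac{N}{N^*}\Bigl(1+\frac4n\Bigr)\Bigl(1+\frac6n\Bigr)\le\Bigl(1+\frac{\varepsilon}{90}\Bigr)\Bigl(1+\frac\varepsilon4\Bigr)\Bigl(1+\frac{3\varepsilon}8\Bigr)\le1+\varepsilon .\qquad∎$$

**Remark.** Type-$d$ paths are axis-parallel, and $\|\cdot\|_1\ge\|\cdot\|_2$. So Theorems 1 and 2 also hold when walking distance is Euclidean and the length of the route is measured in $\ell_1$.

### 4.3 Optimization problem for the E-CPP

**Corollary 1.** *In the E-CPP, for all $\alpha,\beta>0$,*
$$\sigma^{LB}<\sigma^*=\sigma^{UD}=\min_{0<d\le\sqrt3}\frac{\alpha d+\beta}{g(d)} .$$
*The optimal spacing is the unique $d\in(0,\sqrt3)$ with*
$$\frac\beta\alpha=\frac{d\,(1-s(d))}{2s(d)-1}.$$

*Proof.* Let $\sigma$ be the displayed minimum. Then $\alpha d+\beta\ge\sigma g(d)$ for all $d\ge0$, so Theorem 1 gives $\sigma^*\ge\sigma$. The lattice of Definition 3 gives $\sigma^{UD}\le\sigma$.

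The first-order condition is $\beta/\alpha=g/g'-d$. This is the stated equation, and its right side increases from 0 to $\infty$.

Finally, if $0<\|v\|_2=d\le\sqrt3$, then $f(v)=\int_0^d2s(t)\,dt>g(d)$. Hence $\sigma^{LB}<\sigma$. ∎

As $\alpha/\beta\to0$, the ratio $\sigma^*/\sigma^{LB}$ tends to $\pi/g_{\max}=2\pi/\sqrt{27}$, which is Kershner's constant.

## 5. Analysis of the H-CPP

Lattices are optimal for $\ell_1$, for $\ell_2$, and for every norm when travel is free. This suggests that they might always be optimal. The triangular street grid shows that they are not.

### 5.1 A constraint on up-and-down paths

**Proposition 4.** *In the H-CPP with $\alpha=\beta=1$, we have $\sigma^{UD}=1$.*

*Proof of Proposition 4.* The vertices of $K$ are $\pm(1,0),\pm(0,1),\pm(1,-1)$. Any two have determinant $0$ or $\pm1$, so $|\det(x,y)|\le\|x\|\,\|y\|$ for all vectors $x,y$. For $P,Q,R\in K$,
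$$2|PQR|=|\det(P,Q-R)-\det(R,Q)|\le\|Q-R\|+1 .$$
Equality holds for $(1,0),(-1,1),(0,-1)$. Now apply Proposition 2. ∎

### 5.2 Woven paths

The next construction works in any norm. It alternates two step vectors in each of two directions, and it routes the path so that one of the four vectors is never used.

**Definition 4 (Woven pattern).** Let $R,P_0,P_1,Q_0,Q_1\in K$. Put $u_i=P_i-R$ and $v_j=Q_j-R$, and assume that every $\det(u_i,v_j)$ is positive. The woven pattern has basis $p=v_0+v_1$, $q=u_0+u_1$ and visits
$$0\ \to\ v_0\ \to\ u_0\ \to\ u_0+v_0\ \to\ v_0+v_1 .$$

**Proposition 5 (Feasibility and cost).** *The woven pattern is feasible, and its rate is*
$$\frac{\alpha\bigl(2\|Q_0-R\|+\|P_0-Q_0\|+\|P_0-Q_1\|\bigr)+4\beta}{\sum_{i,j}\det(u_i,v_j)}.\tag{5}$$

*Proof of Proposition 5.* Let $U,V:\mathbb R\to\mathbb R^2$ be the polygonal curves with $U(0)=V(0)=0$ whose derivatives on $(i,i+1)$ are $u_{i\bmod2}$ and $v_{i\bmod2}$. The stops are exactly the points $U(i)+V(j)$ with $i,j\in\mathbb Z$.

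The continuous map $(a,b)\mapsto U(a)+V(b)$ differs from an invertible linear map by a bounded amount. By Brouwer's fixed point theorem, it is onto. So the images of the unit squares cover the plane. Each image is a parallelogram with stops at its corners, and it splits into translates of $RP_iQ_j$ and $-RP_iQ_j$ for some $i,j$. Lemma 1 gives feasibility. Formula (5) follows from Definition 2. ∎

**Theorem 3 (Up-and-down paths are not optimal in the H-CPP).** *In the H-CPP with $\alpha=\beta$,*
$$\sigma^{UD}\ge\tfrac{41}{40}\,\sigma^* .$$

*Proof of Theorem 3.* Take $\alpha=\beta=1$ and the five points of norm 1
$$R=(0,-1),\quad P_0=(\tfrac12,\tfrac12),\quad P_1=(1,0),\quad Q_0=(-1,\tfrac12),\quad Q_1=(-1,1).$$
The three norms in (5) all equal $3/2$. The four determinants are $\frac94,\frac52,\frac52,3$, with sum $\frac{41}4$. The rate is therefore $(6+4)/\frac{41}4=\frac{40}{41}$. Propositions 1 and 4 complete the proof. ∎

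**Remark.** If the coverage radius is two blocks, every stop of this pattern is a street intersection. One period of a traversal is
$$(0,0)\to(-2,3)\to(1,3)\to(-1,6)\to(-4,7),$$
and successive traversals differ by $(3,5)$. Each step is three blocks long, and four stops serve area 41. In a covering lattice with steps of three blocks, four stops serve area at most 40. A linear change of coordinates multiplies all pattern rates by the same factor, so the comparison also holds when the grid is drawn with equilateral triangles.

## 6. Analysis of the G-CPP

We first bound what up-and-down paths can lose in any norm. We then show that the two equalities $\sigma^{LB}=\sigma^*=\sigma^{UD}$ of the $\ell_1$ case are both fragile.

### 6.1 An approximation guarantee for every norm

**Theorem 4.** *For every norm and all $\alpha,\beta>0$,*
$$\sigma^{UD}\le\frac{2\pi}{\sqrt{27}}\,\sigma^{LB}\le\frac{2\pi}{\sqrt{27}}\,\sigma^* .$$
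*The constant in the first inequality is best possible.*

*Proof of Theorem 4.* We use Sas's theorem [11] that every planar convex body $W$ contains a triangle of area at least $\frac{\sqrt{27}}{4\pi}|W|$. By Proposition 2, it suffices to find, for each $v\neq0$, a triangle in $K$ with area at least $\frac{\sqrt{27}}{4\pi}f(v)$ and a side of norm at most $\|v\|$. If $\|v\|\ge2$, take $W=K$.

Suppose $\|v\|<2$. Use the coordinates and the heights $y_0,y_1$ from the proof of Proposition 2; now $y_0>0$. Choose a segment $[z-v/2,\,z+v/2]\subseteq K$ at height $y_0$. Let $C$ be this segment together with the part of $K$ above height $y_0$.

We claim that $C$ has diameter at most $\|v\|$. This is clear if $y_0=y_1$. Otherwise the segment is a full chord of $K$, so its endpoints have norm 1. Write $x\in C$ as $x=tz+\kappa v$ with $t\ge1$. The point $x/t$ lies on the chord, so $|\kappa|\le t/2$. Choosing the sign of $\kappa$, we have $t(z\pm v/2)=x\pm(t/2-|\kappa|)v$. Taking norms gives
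$$t\le1+(t/2-|\kappa|)\|v\| .$$
Consequently
$$t\|x-z\|=\|(t-1)x+\kappa v\|\le t-1+|\kappa|\,\|v\|\le t\|v\|/2,$$
which proves the claim.

Let $W\subseteq K$ be the convex hull of $C\cup(-C)$. Integrating over horizontal chords gives $f(v)=2y_0+2|C|\le|W|$. A largest triangle in $W$ can be chosen with its vertices at extreme points of $W$, hence in $C\cup(-C)$. Two of its vertices lie in the same one of these two sets, so they are within distance $\|v\|$. By Sas's theorem, this is the required triangle.

The E-CPP with $\alpha/\beta\to0$ shows that the constant is best possible. ∎

### 6.2 When the two bounds are exact

**Theorem 5 (Exactness of the area-counting bound).** *We have $\sigma^{LB}=\sigma^*$ for all $\alpha,\beta>0$ if and only if $K$ is a parallelogram.*

Hexagons are the main case in the proof, because they tile the plane and so the bound is exact for them when travel is free.

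**Theorem 6 (Instability of up-and-down optimality).** *Let $K_0$ be a disk, a parallelogram or a centrally symmetric hexagon. Arbitrarily close to $K_0$ in Hausdorff distance, there is a polygonal unit ball $K$ for which $\sigma^*<\sigma^{UD}$ for some $\alpha,\beta>0$.*

The gaps constructed for Theorem 6 are small. They show that the optimality of up-and-down paths, proved in [12] for $\ell_1$ and in Corollary 1 for $\ell_2$, extends to no neighborhood of either norm. Both theorems are proved in the Appendix.

### 6.3 Summary of results

| Norm | Area-counting bound | Up-and-down paths |
|---|---|---|
| $\ell_1$, from [12] | exact for all weights | optimal for all weights |
| Euclidean | too low for all weights | optimal for all weights |
| Triangular street grid | too low for some weights | lose a factor of at least $41/40$ when $\alpha=\beta$ |
| Arbitrary | exact for all weights only for parallelograms | lose a factor of at most $2\pi/\sqrt{27}$ |

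*Table 1: Asymptotic results for the cost $\alpha L+\beta T$ with freely placed stops.*

## 7. Conclusion

The two parts of the $\ell_1$ solution extend differently. Counting the overlap of consecutive stops is exact for all weights only for parallelogram norms. Up-and-down paths remain asymptotically optimal for the Euclidean norm, where constraint (1) gives the full trade-off between length and stop count. On a triangular street grid, a path that is not built on a lattice can be cheaper.

We have not determined the optimal rate of the H-CPP, and the woven pattern may not attain it. The supremum of $\sigma^{UD}/\sigma^*$ over all norms and weights also remains open. By Theorems 3 and 4, it lies between $41/40$ and $2\pi/\sqrt{27}$.

## Appendix A. Proof of Analytical Results in Section 6

### A.1 Proof of Theorem 5

A linear change of coordinates multiplies $\sigma^{LB}$ and $\sigma^{UD}$ by the same factor. They agree for $\ell_1$ [12], so they agree for every parallelogram.

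For the converse, repeat the stops of a covering path with periods $(n,0)$ and $(0,m)$. This gives a covering of the plane with $T/N$ stops per unit area, counted with multiplicity.

*Case 1: $K$ is neither a parallelogram nor a hexagon.* Let $A_6<|K|$ be the largest area of a convex polygon in $K$ with at most six sides. By [2, 7], a covering of the plane by translates of $K$ has at least $1/A_6$ centers per unit area. So $\sigma^*\ge\beta/A_6$. On the other hand, $\sigma^{LB}\le(2\alpha+\beta)/|K|$, which is smaller when $\alpha/\beta$ is small.

*Case 2: $K$ is a hexagon.* Write $\omega(x)=|K\cap(K+x)|$, a continuous function of $x$. The *excess* of a member of a covering is the area of its part that other members also cover.

**Claim.** *There is $c>0$, depending only on $K$, such that any two members $K$ and $K+v$ of a covering of the plane have total excess at least $c\,(2-\|v\|)$.*

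Let $\eta=2-\|v\|$. We may assume $0<\eta\le2$.

First consider $v/2$ near a vertex $P$ of $K$, with interior angle $\theta$. Near $P$, the bodies $K$ and $K+2P$ leave two opposite wedges of angle $\pi-\theta$ uncovered. Three consecutive angles of $K$ sum to $2\pi$, so the angle at every vertex other than $\pm P$ exceeds $\pi-\theta$. A translate of $K$ containing $P$ therefore either equals one of these two bodies or overlaps one in positive area. That is, $\omega(x)+\omega(x-2P)>0$ for all $x\in P+K$.

By compactness, there are $c_0,\varepsilon>0$ such that $\omega(x)+\omega(x-v)\ge c_0$ whenever $\|x-P\|\le1+\varepsilon$ and $\|v/2-P\|\le\varepsilon$. Fix a point within distance $\varepsilon$ of $P$ and outside $K\cup(K+2P)$. When $v/2$ is close enough to $P$, this point is also outside $K+v$, so a third member $K+x$ covers it. The total excess is then at least $c_0\ge c_0\eta/2$. This proves the claim whenever $v/2$ is within some fixed distance $\delta\in(0,1)$ of a vertex.

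Now suppose that $v/2$ is farther than $\delta$ from every vertex. The convex set $K\cap(K+v)$ is symmetric about $v/2$ and contains the ball $v/2+(\eta/2)K$.

- If $\eta\ge\delta$, this ball has area at least $\delta\eta|K|/4$.
- If $\eta<\delta$, the boundary point $v/\|v\|$ is at least $\delta/2$ from every vertex. Scaling its edge by $\|v\|/2$ shows that $K$ contains a segment of length $\delta/2$ centered at $v/2$. By symmetry, so does $K+v$. The convex hull of this segment and the ball has area at least $c_1\delta\eta$, where $c_1>0$ depends only on $K$.

This proves the claim.

Decrease $c$ so that $c<|K|$. In the periodic covering, let $e_i$ be the excess of $F_i+K$, and let $\nu(x)$ be the number of members containing $x$. Then
$$N=\sum_i\int_{F_i+K}\frac{dx}{\nu(x)}\le\sum_i\Bigl(|K|-\frac{e_i}2\Bigr)\le T|K|-\frac14\sum_{i<T}(e_i+e_{i+1}).$$
By the claim,
$$N\le\frac c4\,L+\Bigl(|K|-\frac c2\Bigr)T+\frac c2 .$$
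So $\sigma^*\ge1$ for the weights $\alpha=c/4$ and $\beta=|K|-c/2$.

Finally, take $v=(2-\eta)P$ for a vertex $P$ and small $\eta>0$. The overlap $K\cap(K+v)$ is a parallelogram of area $O(\eta^2)$. For the same weights,
$$\sigma^{LB}\le\frac{|K|-c\eta/4}{|K|-O(\eta^2)}<1 .\qquad∎$$

### A.2 Proof of Theorem 6

*Step 1: a preliminary polygon.* We find a centrally symmetric polygon $B$, arbitrarily close to $K_0$, with distinct vertices $\pm P,\pm Q,\pm R$ and the properties below. Here $u=P-R$, $v=Q-R$ and $\Delta=\det(u,v)>0$, and norms are those of $B$.

- **(a)** The only triangles of maximum area in $B$ are $\pm PQR$.
- **(b)** $\|v\|=\|u-v\|=\ell<\|u\|$.
- **(c)** The rays through $v$ and $u-v$ cross the relative interiors of edges that do not contain $\pm P$ or $\pm Q$. The linear functionals $\varphi$ and $\chi$ that equal 1 on these respective edges satisfy $\varphi(u)>0$ and $\chi(v)<0$.

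Start with a polygon $B_0$ that satisfies (a), has $\|u\|=\|v\|=\|u-v\|=\ell_0$, and in which the six rays through $\pm u,\pm v,\pm(u-v)$ cross the relative interiors of six different edges.

Any centrally symmetric hexagon qualifies, with $P,Q,R$ alternate vertices. The six rays pass through its edge midpoints, and $\ell_0=2$. For (a), note that $|PQR|=|B_0|/2$. A triangle with the origin in its interior has half the area of the star-shaped hexagon formed by its vertices and their negatives. Any other triangle lies properly in one half of $B_0$. This also handles parallelograms, which are limits of hexagons.

For the disk, take a regular $6j$-gon with $j$ large and odd, and push six equally spaced vertices $\pm P,\pm Q,\pm R$ slightly outward by the same amount. Property (a) holds because the largest triangles in the circle through these six points are equilateral and inscribed. The other requirements follow from symmetry.

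Now, on each of the four edges crossed by $\pm v$ and $\pm(u-v)$, take a short interior segment around the crossing point, symmetrically about the origin. Scale these segments by $1+\varepsilon$, and let $B$ be their convex hull together with $B_0$.

For small $\varepsilon$, property (a) persists. Indeed, signed area is affine in each vertex, so (a) amounts to finitely many strict inequalities on triples of generating points. The scaled segments are edges of $B$, and (b) holds with $\ell=\ell_0/(1+\varepsilon)$. Since the six rays cross different edges, $\varphi(v-u)<\ell$ and $\chi(u)<\ell$ (compare the functionals in $B_0$ and divide by $1+\varepsilon$). As $\varphi(v)=\chi(u-v)=\ell$, this gives (c).

*Step 2: splitting two vertices.* For small $\mu>0$, put
$$\delta=\frac{\mu\chi(u)}{1+\mu\chi(v)},\qquad \xi=\delta+\mu\,\varphi(u-\delta v),\qquad \eta=-\mu\chi(v).$$
All three are $O(\mu)$, and $\mu\chi(u-\delta v)=\delta$. Since $\chi(u)=\ell+\chi(v)\ge0$, property (c) gives $\xi>\delta\ge0$ and $\eta>0$. Define
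$$P(a)=P-av,\qquad Q(b)=Q+b(u-\delta v).$$
Let $K$ be the convex hull of $B$, $\pm P(\xi)$ and $\pm Q(\eta)$, and take the weights
$$\alpha=\mu\Delta,\qquad\beta=(1-\mu\ell)\Delta .$$

As $\mu\to0$, $K$ tends to $B$. For small $\mu$, the two edges in (c) remain edges of $K$. So the norm of $K$ equals $\varphi$ on a fixed neighborhood of $v$, and equals $\chi$ on a fixed neighborhood of $u-v$. For $a\in[0,\xi]$ and $b\in[0,\eta]$, it follows that
$$\begin{aligned}2\,|P(a)Q(b)R|&=\Delta\,(1-\delta b+ab),\\ \alpha\|Q(b)-R\|+\beta&=\Delta\,(1-\delta b+\xi b),\\ \alpha\|P(a)-Q(b)\|+\beta&=\Delta\,(1-\delta b+a\eta).\end{aligned}\tag{6}$$

*Step 3: up-and-down patterns have rate at least 1.* For a triangle in $K$ with one marked side, let
$$\Psi=2\cdot\text{area}-\alpha\,\|\text{marked side}\|-\beta .$$
By Proposition 2, it suffices to show that the maximum of $\Psi$ is at most 0.

By (a) and compactness, every maximizer is close to $\pm PQR$ when $\mu$ is small. After a change of sign, its vertices $P',Q',R'$ are close to $P,Q,R$. The marked side must be a shortest side, so by (b) it is $Q'R'$ or $P'Q'$. Near this maximizer, $\Psi$ is therefore affine in each vertex separately.

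A local maximum of an affine function on a convex set is global. So $P'$ maximizes over $K$ a linear functional that tends to $\det(\cdot,v)$ as $\mu\to0$. By (a), $P$ is the unique maximizer of $\det(\cdot,v)$ over $B$. Among the finitely many points generating $K$, only $P$ and $P(\xi)$ can then be maximizers for small $\mu$. Hence $P'=P(a)$ for some $a\in[0,\xi]$. The same argument gives $Q'=Q(b)$ for some $b\in[0,\eta]$, and $R'=R$.

By (6), $\Psi$ equals either $\Delta\,b(a-\xi)$ or $\Delta\,a(b-\eta)$. Both are at most 0, so $\sigma^{UD}\ge1$.

*Step 4: a woven pattern has rate less than 1.* Apply Proposition 5 with $P_0=P$, $P_1=P(\xi)$, $Q_0=Q$ and $Q_1=Q(\eta)$. By (6), the rate is
$$\frac{4-\delta\eta}{4-2\delta\eta+\xi\eta}.$$
The denominator exceeds the numerator by $\eta(\xi-\delta)>0$. By Proposition 1, $\sigma^*<1\le\sigma^{UD}$. ∎
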